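# A SHORT CONVERGENCE PROOF FOR A PERTURBATION APPROACH TO INVERSE QUADRATIC PROGRAMMING OVER SECOND-ORDER CONES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Zhang, Wu and Zhang wrote an inverse quadratic programming problem over second-order cones as a program with cone complementarity constraints, and smoothed these constraints with a parameter $\mu$. They proved that the smoothed problems epi-converge as $\mu\searrow0$. When the constraint matrix has full row rank, they also proved that the optimal value is continuous and the solution set is outer semicontinuous at $\mu=0$. This paper gives a short, elementary proof of these theorems. One explicit translation carries the feasible set for one parameter into the feasible set for another, and the triangle inequality controls the change in the square root of the objective. For the complementarity formulation, the conclusions are obtained at every $\mu\ge0$ and with no rank assumption. Moreover, the square root of the optimal value is shown to be globally Lipschitz continuous in $\mu$, with an explicit constant.

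*2020 Mathematics Subject Classification.* 90C31, 90C33.

*Key words and phrases.* Inverse optimization, second-order cone, complementarity constraints, perturbation approach, epi-convergence.

## 1. Introduction

Inverse optimization starts from a decision and asks for the smallest change in the data of a model that makes this decision optimal. Burton and Toint [3] studied the question for shortest paths, Ahuja and Orlin [1] for linear and network problems, and Iyengar and Kang [8] for conic programs. If the constraints may change along with the objective, the inverse problem has complementarity constraints. Zhang, Zhang and Xiao [13] treated such a problem for quadratic programming by perturbing the complementarity relation, and Zhang, Zhang, Wu and Zhang [15] developed this approach for second-order cones. Stationary points of general programs with cone complementarity constraints have been studied by smoothing in [12, 14] and by an augmented Lagrangian method in [9].

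**1.1. Motivation.** The results that [15] designates as its main ones, Theorems 4.1 and 4.2 there, justify replacing the complementarity problem by its perturbation. The original proof, which is the only one we know of, has three parts.

First, the complementarity set is divided into six pieces, and approximating curves are constructed piece by piece. Second, the objective is shown to be level-bounded by way of strong convexity. This part uses the rank assumption, Lagrangian duality, a Moreau envelope, and generalized Jacobians of the projection onto the semidefinite cone. Third, a general theorem on parametric minimization [11, Theorem 7.41] is applied.

All three parts can be avoided. Adding the same vector to both complementary variables moves any feasible point for the parameter $\mu$ to a feasible point for the parameter $\nu$. The length of this move is $O(|\mu-\nu|)$, uniformly over the whole unbounded feasible set. The square root of the objective is an infimum of norms, so it is globally Lipschitz continuous. The two optimal values can therefore be compared directly, without compactness.

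The facts about the smoothing function that we use are not new. The function is of Chen–Harker–Kanzow–Smale type (see [4]), and its spectral form and uniform dependence on $\mu$ over second-order cones go back to Fukushima, Luo and Tseng [6]. Translating both variables to reach a zero of this function is a device from non-interior continuation methods; see Hotta and Yoshise [7] for the scalar case and Dai, Diao, Liu and Zhang [5, Section 3] for symmetric cones. It is a smoothed form of Minty's parametrization [10], whose scalar version is used by Bishop, Reich and Manchester [2]. Our contribution is to combine this device with the Lipschitz property of the square root of the objective. Every fact needed for the convergence theorems is proved below.

**1.2. The problem and the plan of the paper.** Let

$$Q=Q_{m_1+1}\times\cdots\times Q_{m_J+1}\subset\mathbb R^q,\qquad Q_{m+1}=\{(s_1;s_2)\in\mathbb R\times\mathbb R^m\mid \|s_2\|\le s_1\},$$

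and let $A\in\mathbb R^{q\times n}$. The forward problem is

$$\min_x\ \tfrac12x^TGx+c^Tx\quad\text{s.t.}\quad Ax-b\in Q. \tag{1.1}$$

Given $x_0\in\mathbb R^n$ and an estimate $(G^0,c^0,b^0)$ with $G^0$ symmetric, one seeks the nearest triple $(G,c,b)$, with $G$ positive semidefinite, for which $x_0$ solves (1.1). Put $v=Ax_0-b$ and $v^0=Ax_0-b^0$. Expressing optimality by the KKT conditions gives the formulation of [15]:

$$\begin{aligned}\min_{G,c,u,v}\quad&\tfrac12\|(G-G^0,\ c-c^0,\ v-v^0)\|^2\\ \text{s.t.}\quad&c+Gx_0=A^Tu,\quad G\in\mathcal S^n_+,\\ &u\in Q,\quad v\in Q,\quad u\circ v=0.\end{aligned}\tag{1.2}$$

Here $\circ$ is the Jordan product recalled in Section 2. If $A$ has full row rank, Slater's condition holds in (1.1) for every $b$, so (1.2) is equivalent to the inverse problem. For general $A$, our results concern the formulation (1.2).

Section 2 collects definitions and one estimate for square roots. Section 3 eliminates $(G,c)$ and bounds the variation of the resulting objective. Section 4 proves the convergence theorems. The smoothing Newton method of [15, Section 5], which solves a single perturbed problem, is a separate subject and is not treated here.

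We write $\mathcal S^n_+$ for the cone of positive semidefinite symmetric $n\times n$ matrices. Vectors carry the Euclidean norm, symmetric matrices the Frobenius norm, and tuples the corresponding Euclidean product norm. The symbol $\|A\|$ denotes the operator norm of $A$.

## 2. Preliminaries

**2.1. Notions from variational analysis.** We use the terminology of [11]. All limits in the parameter are taken within $\mathbb R_+=[0,\infty)$.

**Definition 2.1.** A set-valued mapping $T$ on $\mathbb R_+$ is *outer semicontinuous* at $\mu$ if $\mu_k\to\mu$, $y^k\in T(\mu_k)$ and $y^k\to y$ imply $y\in T(\mu)$. It is *inner semicontinuous* at $\mu$ if, whenever $\mu_k\to\mu$ and $y\in T(\mu)$, there are $y^k\in T(\mu_k)$ with $y^k\to y$. It is *continuous* if it has both properties. A family of functions $g(\cdot,\mu)$ is *epi-continuous* at $\mu$ if the mapping $\nu\mapsto\{(y,\alpha)\mid g(y,\nu)\le\alpha\}$ is continuous at $\mu$.

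**2.2. Square roots in a second-order cone.** The Jordan product on $\mathbb R\times\mathbb R^m$ is

$$x\circ y=(x^Ty;\ x_1y_2+y_1x_2).$$

It is bilinear and commutative, with identity $e=(1;0)$, and we write $x^2=x\circ x$.

A vector $y$ has at most one square root $w\in Q_{m+1}$, denoted by $\sqrt y$. Indeed, $w^2=y$ gives $w_1\pm\|w_2\|=\sqrt{y_1\pm\|y_2\|}$, which determines $w_1$. Then $w_2=y_2/(2w_1)$ if $w_1>0$, and $w_2=0$ otherwise.

Given $z=(z_1;z_2)$, choose a unit vector $\omega$ with $z_2=\|z_2\|\omega$. The spectral decomposition of $z$ is

$$z=\lambda_1p_1+\lambda_2p_2,\qquad \lambda_i=z_1+(-1)^i\|z_2\|,\qquad p_i=\tfrac12\big(1;(-1)^i\omega\big)\in Q_{m+1}.$$

Direct computation gives

$$p_i^2=p_i,\qquad p_1\circ p_2=0,\qquad p_1+p_2=e,\qquad \|a_1p_1+a_2p_2\|^2=\tfrac12(a_1^2+a_2^2). \tag{2.1}$$

(If $m=0$, use the single term $\lambda_1=z$, $p_1=1$ in what follows.) On $\mathbb R^q$, the product, the identity $e$ and the square root are taken block by block.

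**Lemma 2.1.** *For $z\in\mathbb R^q$ and $\mu\ge0$, the vector $r_\mu(z):=\sqrt{z^2+4\mu^2e}$ exists. For all $\mu,\nu\ge0$,*

$$r_\mu(z)\pm z\in Q,\qquad \|r_\mu(z)-r_\nu(z)\|\le2\sqrt J\,|\mu-\nu|.$$

*Proof.* In a single block,

$$r_\mu(z)=\sum_i\sqrt{\lambda_i^2+4\mu^2}\;p_i,$$

because the right side lies in the cone and, by (2.1), has square $z^2+4\mu^2e$. The coefficient of $p_i$ is at least $|\lambda_i|$, which gives the inclusions. This coefficient is the length of the plane vector $(\lambda_i,2\mu)$, so it changes by at most $2|\mu-\nu|$ when $\mu$ is replaced by $\nu$. By (2.1), the block changes in norm by at most $2|\mu-\nu|$. Summing squares over the $J$ blocks gives the estimate. $\square$

## 3. Reformulation of the problem

As in [15], minimize over $(G,c)$ first and define, for $(u,v)\in\mathbb R^q\times\mathbb R^q$,

$$f(u,v):=\tfrac12\|v-v^0\|^2+\tfrac12\inf\big\{\|G-G^0\|^2+\|c-c^0\|^2\ \big|\ c+Gx_0=A^Tu,\ G\in\mathcal S^n_+\big\}.$$

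Problem (1.2) then reads

$$\min\ f(u,v)\quad\text{s.t.}\quad (u,v)\in\Omega^0:=\{(u,v)\in Q\times Q\mid u\circ v=0\}. \tag{3.1}$$

We do not need to evaluate the infimum. Substituting $c=A^Tu-Gx_0$ gives

$$\rho(u,v):=\sqrt{2f(u,v)}=\inf_{G\in\mathcal S^n_+}\big\|(G-G^0,\ A^Tu-Gx_0-c^0,\ v-v^0)\big\|. \tag{3.2}$$

**Lemma 3.1.** *The function $\rho$ is finite and satisfies*

$$|\rho(u',v')-\rho(u,v)|\le\big\|(A^T(u'-u),\ v'-v)\big\|.$$

*In particular, $f$ is continuous.*

*Proof.* Taking $G=0$ in (3.2) shows finiteness. For each fixed $G$, the norms in (3.2) at $(u,v)$ and at $(u',v')$ differ by at most the stated amount, by the triangle inequality. The same bound therefore holds for their infima. $\square$

## 4. The perturbed problem and its convergence

For $\mu\ge0$, the perturbation of (3.1) introduced in [15] is

$$(\mathrm P_\mu)\qquad\min\ f(u,v)\quad\text{s.t.}\quad \Phi_\mu(u,v):=u+v-r_\mu(v-u)=0.$$

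Its feasible set, optimal value and solution set are

$$\begin{aligned}\Omega(\mu)&:=\{(u,v)\in Q\times Q\mid\Phi_\mu(u,v)=0\},\\ \kappa(\mu)&:=\inf\{f(y)\mid y\in\Omega(\mu)\},\\ S(\mu)&:=\{y\in\Omega(\mu)\mid f(y)=\kappa(\mu)\},\end{aligned}$$

where $y$ stands for a pair $(u,v)$. Let $\bar f(y,\mu)$ equal $f(y)$ on $\Omega(\mu)$ and $+\infty$ elsewhere. The next lemma shows in particular that the restriction to $Q\times Q$ is automatic.

**Lemma 4.1.** *For $\mu\ge0$, we have $\Phi_\mu(u,v)=0$ if and only if $u,v\in Q$ and $u\circ v=\mu^2e$.*

*Proof.* Put $z=v-u$. If $\Phi_\mu(u,v)=0$, then $2u=r_\mu(z)-z$ and $2v=r_\mu(z)+z$ lie in $Q$ by Lemma 2.1. For any $u,v\in Q$ we have $u+v\in Q$. By uniqueness of square roots, $\Phi_\mu(u,v)=0$ is then equivalent to $(u+v)^2=(v-u)^2+4\mu^2e$, that is, to $u\circ v=\mu^2e$. $\square$

Thus $\Omega(0)=\Omega^0$, and $(\mathrm P_0)$ is problem (3.1). Also $(\mu e,\mu e)\in\Omega(\mu)$, so $0\le\kappa(\mu)<\infty$. The following translation is the key step.

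**Proposition 4.1.** *Let $\mu,\nu\ge0$ and $(u,v)\in\Omega(\mu)$. There is $d\in\mathbb R^q$ such that*

$$(u+d,\ v+d)\in\Omega(\nu),\qquad\|d\|\le\sqrt J\,|\mu-\nu|. \tag{4.1}$$

*Moreover, $\Omega$ is continuous on $\mathbb R_+$. In particular, $\Omega(\mu)\to\Omega^0$ as $\mu\searrow0$.*

*Proof.* Take

$$d=\tfrac12\big[r_\nu(v-u)-r_\mu(v-u)\big].$$

Lemma 2.1 gives the bound on $\|d\|$. The translation leaves $v-u$ unchanged, so

$$\Phi_\nu(u+d,v+d)=u+v+2d-r_\nu(v-u)=\Phi_\mu(u,v)=0.$$

By Lemma 4.1, this proves (4.1), and hence inner semicontinuity. Outer semicontinuity holds because the conditions $u,v\in Q$ and $u\circ v=\mu^2e$ are preserved under limits in $(u,v,\mu)$. $\square$

We can now prove the two main theorems. They contain Theorems 4.1 and 4.2 of [15], which concern $\mu=0$ and of which the second assumes that $A$ has full row rank.

**Theorem 4.1.** *For any matrix $A$, the family $\bar f(\cdot,\mu)$ is epi-continuous at every $\mu\ge0$ relative to $\mathbb R_+$.*

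*Proof.* Let $\mu_k\to\mu$. Suppose that $y^k\in\Omega(\mu_k)$, $f(y^k)\le\alpha_k$ and $(y^k,\alpha_k)\to(y,\alpha)$. Then $y\in\Omega(\mu)$ by Proposition 4.1, and $f(y)\le\alpha$ by continuity of $f$.

Conversely, let $y\in\Omega(\mu)$ and $f(y)\le\alpha$. Proposition 4.1 gives $y^k\in\Omega(\mu_k)$ with $y^k\to y$. The points $\big(y^k,\ \alpha+f(y^k)-f(y)\big)$ lie in the epigraphs of $\bar f(\cdot,\mu_k)$ and tend to $(y,\alpha)$. $\square$

**Theorem 4.2.** *For any matrix $A$ and all $\mu,\nu\ge0$,*

$$\big|\sqrt{2\kappa(\mu)}-\sqrt{2\kappa(\nu)}\big|\le C\,|\mu-\nu|,\qquad C:=\sqrt{J(1+\|A\|^2)}. \tag{4.2}$$

*Consequently, $\kappa$ is continuous and $S$ is outer semicontinuous at every $\mu\ge0$ relative to $\mathbb R_+$.*

*Proof.* Let $(u,v)\in\Omega(\mu)$, and take $d$ as in (4.1). By Lemma 3.1,

$$\sqrt{2\kappa(\nu)}\le\rho(u+d,v+d)\le\rho(u,v)+\|(A^Td,d)\|\le\rho(u,v)+C|\mu-\nu|.$$

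Taking the infimum over $\Omega(\mu)$, and then exchanging $\mu$ and $\nu$, proves (4.2). Hence $\kappa$ is continuous.

Now let $\mu_k\to\mu$, $y^k\in S(\mu_k)$ and $y^k\to y$. Then $y\in\Omega(\mu)$ by Proposition 4.1, and

$$f(y)=\lim_k f(y^k)=\lim_k\kappa(\mu_k)=\kappa(\mu).$$

Therefore $y\in S(\mu)$. $\square$

This completes the proof of the main results. The rank assumption of [15] is still useful for a further purpose: it guarantees that solutions exist and stay bounded.

**Corollary 4.1.** *If $A$ has full row rank, then $S(\mu)$ is nonempty and compact for every $\mu\ge0$, and*

$$\lim_{\mu\searrow0}\ \sup_{y\in S(\mu)}\operatorname{dist}(y,S(0))=0.$$

*Proof.* For every $G$,

$$A^Tu-c^0-G^0x_0=(A^Tu-Gx_0-c^0)+(G-G^0)x_0.$$

Together with (3.2), this gives

$$\|A^Tu-c^0-G^0x_0\|\le(1+\|x_0\|)\,\rho(u,v),\qquad\|v-v^0\|\le\rho(u,v).$$

Since $A^T$ is injective, the continuous function $f$ has compact sublevel sets. Each $\Omega(\mu)$ is nonempty and closed, so $S(\mu)$ is nonempty and compact.

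By (4.2), the sets $S(\mu)$ with $0\le\mu\le1$ lie in one sublevel set. Thus every sequence $y^k\in S(\mu_k)$ with $\mu_k\to0$ is bounded. Its cluster points lie in $S(0)$ by Theorem 4.2, so $\operatorname{dist}(y^k,S(0))\to0$. $\square$

The first example below shows that equality can hold in (4.2). The second shows that the rank assumption cannot be deleted from Corollary 4.1. In both, $x_0$, $G^0$ and $v^0$ are zero, so that

$$f(u,v)=\tfrac12\|A^Tu-c^0\|^2+\tfrac12\|v\|^2.$$

**Example 4.1.** Let $A=I_q$ and $c^0=0$. On $\Omega(\mu)$, Lemma 4.1 gives $f(u,v)\ge u^Tv=J\mu^2$, with equality at $u=v=\mu e$. Hence $\sqrt{2\kappa(\mu)}=\sqrt{2J}\,\mu=C\mu$.

**Example 4.2.** Let $Q=Q_3$, $n=2$, $A^T(\alpha;\beta;\gamma)=(\alpha-\beta;\gamma)$ and $c^0=(0;1)$. The points $u=(\sqrt{t^2+1};t;1)$, $v=0$ lie in $\Omega^0$, and $f(u,v)\to0$ as $t\to\infty$. Thus $\kappa(0)=0$. This value is not attained, because $(\alpha;\beta;\gamma)\in Q_3$ and $\alpha=\beta$ force $\gamma=0$. So $S(0)$ is empty and $\bar f(\cdot,0)$ is not level-bounded, although (4.2) still holds.

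## 5. Conclusion

The convergence theorems of [15] follow from the translation (4.1) and the triangle inequality applied to (3.2). The argument needs no case analysis, duality, generalized derivatives or general theorem on the convergence of minima. For the formulation (1.2), it also removes the rank assumption from the continuity statements and gives the explicit error bound (4.2). Full row rank is used only to identify (1.2) with the inverse problem and to ensure that solutions exist and remain bounded.
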